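# A Short Proof of Consistency for Deep Generative Quantile Bayes

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of Kim, Zhai and Ročková (2025), which states that a learned conditional vector quantile and the posterior it generates are almost surely consistent, uniformly in the observed data. The original proof relies on a convergence rate theorem for deep networks and on a convergence theorem for maximizers. Ours takes one subsequential limit of the fitted networks and identifies its quantile through one chain of inequalities. The main tools are the strong law of large numbers, the Arzelà–Ascoli theorem and the almost everywhere differentiability of convex functions. The argument needs no bound on network size and no invertibility of the true quantile. For the transport objective with centered summary statistics, it also needs no curvature assumption.

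## 1 Introduction

This paper aims to show that the consistency of generative quantile posterior samplers has an elementary proof. Such a sampler is trained on simulated triplets $\{\theta_i,X_i,U_i\}_{i=1}^N$, each made of a prior draw, a dataset and independent noise. Training produces a potential, and the vector quantile of that potential turns fresh noise into approximate posterior draws. Kim, Zhai and Ročková (2025, henceforth KZR) proposed this method. Their Theorem 3 states that the fitted quantile converges locally uniformly and the fitted posterior converges in 2-Wasserstein distance. Both statements hold almost surely and uniformly over datasets.

To our knowledge, theirs is the only existing proof of that theorem. It first obtains an $L^2$ rate for each network from Farrell et al. (2021), whose result rests on localized empirical process bounds and on the pseudo-dimension of ReLU networks. It then uses equicontinuity to make the convergence uniform. We use equicontinuity at the start, so that no rate is needed. The fitted networks have uniform limit points, and a limit point has no larger population loss than the truth. This forces equality in the Fenchel–Young inequality along the true quantile, which in turn determines the limit of the fitted quantiles.

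Uniform consistency of empirical vector quantiles goes back to Chernozhukov et al. (2017). It was extended by Ghosal and Sen (2022), and del Barrio et al. (2022) studied conditional quantiles. Segers (2022), whose use of compactness and monotonicity is closest to ours, gave a general theory. These works concern exact optimal plans between estimated measures. For conditional potentials fitted over a function class, Al-Jarrah et al. (2025) obtained mean squared rates under smoothness and strong convexity. Zhai et al. (2026) bounded the Wasserstein risk of the KZR sampler, averaged over datasets and training samples, under a calibration inequality.

The individual devices below are known. Comparing losses at a limit point is the method of Wald (1949). Writing the excess dual loss as an integrated Fenchel–Young gap is standard in transport map estimation (Hütter and Rigollet, 2021; Muzellec et al., 2021). The directional limit in the proof of Lemma 2 is the trick of Minty (1962). The Arzelà–Ascoli theorem already appears in KZR, at a later stage of the argument.

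We make three contributions.

1. We prove both parts of Theorem 3 of KZR, and their corollary on credible sets, without neural network theory, transport stability theorems or any of their lemmas.
2. We use fewer hypotheses. The networks may have any size and any continuous activation, and the true quantile need not be invertible. Posterior consistency needs no differentiability condition.
3. We show that centering the summary statistics, as the KZR algorithm does, can replace their curvature assumption.

Section 2 recalls vector quantiles and Section 3 defines the estimator. Section 4 states the results and Section 5 concludes. Appendix A compares the two arguments, and Appendix B contains the complete proof.

## 2 Multivariate Quantile Learning

Let $S^d(\tau)$ be the closed ball of radius $\tau$ about the origin of $\mathbb R^d$, and let $\mathcal U=S^d(1)$. The source distribution $F_U$ is spherically uniform. We use only that it is absolutely continuous with support $\mathcal U$.

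The data $X$ have marginal law $F_X$ and compact domain $\mathcal X$, by which we mean the support of $F_X$. KZR use this convention tacitly, and it cannot be dropped (see Appendix A). The parameter space $\Theta\subset\mathbb R^d$ is bounded. We take it to be closed, since a maximizer of a continuous function over $\Theta$ remains one over its closure. Throughout, $U\sim F_U$ is independent of $(\theta,X)$.

### 2.1 Conditional Vector Quantile

For a continuous function $g$ on $\mathcal U\times\mathcal X$, not necessarily convex, define
$$
g^*(\theta,x)=\max_{u\in\mathcal U}\,[\theta^\top u-g(u,x)],\qquad
A_g(u,x)=\operatorname*{arg\,max}_{\theta\in\Theta}\,[\theta^\top u-g^*(\theta,x)].
$$
The conjugate $g^*$ is continuous, and
$$
\|g^*-h^*\|_\infty\le\|g-h\|_\infty. \tag{2.1}
$$

As in Section 4 of KZR, the true potential $\psi$ satisfies
$$
\psi(u,x)=\max_{\theta\in\Theta}\,[\theta^\top u-\psi^*(\theta,x)], \tag{2.2}
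$$
so it is convex in $u$. Its joint continuity will follow from Assumption 1 and Condition 3. The conditional vector quantile (Carlier et al., 2016) is a Borel selection $Q_x(u)\in A_\psi(u,x)$, and $Q_x$ pushes $F_U$ forward to the posterior $\pi(\cdot\mid X=x)$. In particular, $(Q_X(U),X)$ has the law of $(\theta,X)$. By (2.2) and the definition of $\psi^*$, the quantile is a subgradient:
$$
\psi(v,x)\ge\psi(u,x)+Q_x(u)^\top(v-u)\qquad\text{for all }v\in\mathcal U. \tag{2.3}
$$

Let $D_x$ be the set of interior points of $\mathcal U$ at which $\psi(\cdot,x)$ is differentiable, and let $D=\{(u,x):u\in D_x\}$. A finite convex function on an open convex set is differentiable almost everywhere, and at each such point the gradient is its only subgradient (Rockafellar, 1970, Theorems 25.5 and 25.1). Hence, for every $x$, the set $D_x$ has $F_U$-measure one and is dense in $\mathcal U$.

### 2.2 Fenchel–Young Gap

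We measure how well a potential $g$ fits the true quantile by
$$
\Delta_g(u,x)=g(u,x)+g^*(Q_x(u),x)-u^\top Q_x(u).
$$
The definition of $g^*$ gives $\Delta_g\ge0$, and (2.2) gives $\Delta_\psi=0$.

## 3 Generative Bayesian Computation

### 3.1 Affine Potentials

A *triple* $\eta=(\varphi,b,f)$ consists of coefficients $\varphi:\mathcal U\to\mathbb R$ and $b:\mathcal U\to\mathbb R^q$ and a summary statistic $f:\mathcal X\to\mathbb R^q$. Write
$$
\eta(u,x)=(\varphi(u),b(u),f(x)),\qquad \psi_\eta(u,x)=\varphi(u)+b(u)^\top f(x).
$$
Let $\|\eta\|_\infty$ be the largest supremum norm of the $2q+1$ components.

**Assumption 1 (Affinity).** The true potential is $\psi=\psi_{\eta_0}$ for a triple $\eta_0=(\varphi_0,b_0,f_0)$.

Fix $M>0$, and let $\mathcal H$ be the set of continuous triples with $\|\eta\|_\infty\le2M$. The networks available at sample size $N$ form a class $\mathcal F_N\subset\mathcal H$. The class may depend on the sample, in which case our hypotheses are required almost surely.

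### 3.2 Training and Sampling

The *transport objective*, which KZR adopt from Sun et al. (2022), and its population version are
$$
\begin{aligned}
L_N(\eta)&=\frac1N\sum_{i=1}^N\Big(\varphi(U_i)+\max_{j\le N}\,[\theta_i^\top U_j-\psi_\eta(U_j,X_i)]\Big),\\
L(\eta)&=\mathbb E\,\varphi(U)+\mathbb E\,\psi_\eta^*(\theta,X).
\end{aligned} \tag{3.1}
$$
Here the $(\theta_i,X_i,U_i)$ are i.i.d. copies of $(\theta,X,U)$. KZR intend their theorem to cover other Lipschitz losses as well, so we also allow
$$
L_N(\eta)=\frac1N\sum_{i=1}^N\ell(\eta;\theta_i,X_i,U_i),\qquad L(\eta)=\mathbb E\,\ell(\eta;\theta,X,U), \tag{3.2}
$$
where $\ell$ is integrable and $|\ell(\eta;\cdot)-\ell(\eta';\cdot)|\le C\|\eta-\eta'\|_\infty$ on $\mathcal H$. If each network has its own loss, $\ell$ is their sum.

**Assumption 2 (Training).** The estimate $\hat\eta_N\in\mathcal F_N$ satisfies $L_N(\hat\eta_N)\le\inf_{\mathcal F_N}L_N+o(1)$, and at least one of the following holds.

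* **(a) Curvature.** The objective is (3.1) or (3.2), and there is $c>0$ such that, for all $N$ and all $\eta\in\mathcal F_N$,
$$
L(\eta)-L(\eta_0)\ge c\,\mathbb E\|\eta(U,X)-\eta_0(U,X)\|^2 .
$$
* **(b) Centering.** The objective is (3.1), and the summary $f$ of every triple in $\mathcal F_N$ has mean zero, either under $F_X$ or over $X_1,\dots,X_N$.

Case (a) contains the setting of KZR, whose Appendix C.2 assumes exact minimization, a Lipschitz loss and a two-sided curvature bound. Case (b) is an addition. It reflects the batch normalization in their algorithm.

Put $\hat\psi_N=\psi_{\hat\eta_N}$. Following KZR, the fitted quantile is any measurable selection
$$
\hat Q^N_x(u)\in A_{\hat\psi_N}(u,x). \tag{3.3}
$$
The recovered posterior $\hat\pi^N(\cdot\mid X=x)$ is the image of $F_U$ under $\hat Q^N_x$.

## 4 Theoretical Studies

Each condition below is implied by the condition with the same number in KZR.

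**Condition 1.** There is a nonempty open set $\mathcal U_0\subset\mathbb R^d$, contained in $\mathcal U$, on which $\psi(\cdot,x)$ is differentiable for every $x\in\mathcal X$.

KZR also require $\nabla\psi$ and $\nabla\psi^*$ to be mutually inverse homeomorphisms, and they work with $\mathcal U_0=\operatorname{int}\mathcal U$.

**Condition 2.** We have $\Theta\subset[-M,M]^d$, $\|\eta_0\|_\infty\le M$ and $\|\hat\eta_N\|_\infty\le2M$. The components of $\{\hat\eta_N\}_{N\ge1}$ are uniformly equicontinuous on their compact domains.

**Condition 3.** As $N\to\infty$, $\inf_{\eta\in\mathcal F_N}\|\eta-\eta_0\|_\infty\to0$.

Condition 3 makes $\eta_0$ a uniform limit of continuous triples. Thus $\eta_0\in\mathcal H$ and $\psi$ is continuous.

The first lemma contains all the probability in the proof.

**Lemma 1.** *Let Assumptions 1 and 2 and Conditions 2 and 3 hold. Almost surely, every subsequence of $\{\hat\psi_N\}$ has a further subsequence that converges uniformly to a continuous $g$ with $\Delta_g=0$ on $D$.*

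The second is deterministic. It says that a vanishing gap determines the quantile.

**Lemma 2.** *Let continuous functions $g_N$ converge uniformly on $\mathcal U\times\mathcal X$ to $g$, with $\Delta_g=0$ on $D$. If $(u_N,x_N)\to(u,x)\in D$ and $t_N\in A_{g_N}(u_N,x_N)$, then $t_N-Q_{x_N}(u_N)\to0$.*

Together they give the main theorem.

**Theorem 3.** *Let Assumptions 1 and 2 and Conditions 2 and 3 hold. On a single event of probability one, the following are true as $N\to\infty$.*

1. *Under Condition 1, for every closed set $K_U\subset\mathbb R^d$ contained in $\mathcal U_0$,*
$$
\sup_{u\in K_U,\ x\in\mathcal X}\|\hat Q^N_x(u)-Q_x(u)\|\to0.
$$
2. *With or without Condition 1,*
$$
\sup_{x\in\mathcal X}W_2\big(\hat\pi^N(\cdot\mid X=x),\,\pi(\cdot\mid X=x)\big)\to0.
$$

Restricting the suprema to a closed set $K_X\subset\mathcal X$ gives Theorem 3 of KZR. Their result on credible sets follows. The credible set of level $\tau$ is $\hat Q^N_x(S^d(\tau))$, its oracle counterpart is $Q_x(S^d(\tau))$, and $d_H$ denotes Hausdorff distance.

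**Corollary 4.** *Under the hypotheses of Theorem 3 and Condition 1 with $\mathcal U_0=\operatorname{int}\mathcal U$, almost surely, for every $\tau\in(0,1)$,*
$$
\sup_{x\in\mathcal X}d_H\big(\hat Q^N_x(S^d(\tau)),\,Q_x(S^d(\tau))\big)\to0.
$$

Case (b) of Assumption 2 is useful because the transport objective has symmetries. It is unchanged when a constant is added to $\varphi$, or when $(b,f)$ is replaced by $(-b,-f)$. Curvature can hold only on classes that exclude such alternative representations of the truth. The gap $\Delta_g$ is invariant under both operations, so case (b) needs no such restriction. In that case we do not claim that the networks or the potentials converge.

When $\hat\psi_N$ is convex in $u$, the first assertion of Theorem 3 also holds for any choice of its subgradients, even those outside $\Theta$. On $K_U$ their norms are at most $2\|\hat\psi_N\|_\infty/\operatorname{dist}(K_U,\partial\mathcal U)$, which is bounded in $N$. Enlarging $\Theta$ to a compact set that contains them preserves (2.2) and makes them maximizers in (3.3), so the same proof applies.

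## 5 Concluding Remarks

Consistency of the quantile sampler follows from compactness of the fitted networks and equality in the Fenchel–Young inequality. The architecture enters only through boundedness, equicontinuity and approximation, so the proof applies equally to DeepSet and LSTM summaries that meet these conditions. Like the original theorem, the result gives no rate, and it concerns minimizers of the objective and not the iterates of an optimizer. It also assumes equicontinuity of the estimates. It would be useful to know when training provides this property without an explicit constraint.

# Appendix

## A Comparison to the Original Proof

The table lists the steps in Appendix C of KZR and what replaces each of them.

| Step | KZR | This paper |
|---|---|---|
| Statistical error | Theorem 2 of Farrell et al. (2021) for each network, then Borel–Cantelli | The strong law and the comparison (B.1) |
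| Potentials | $L^2$ convergence upgraded to uniform convergence | One uniform limit point |
| Conjugates | Pointwise, then continuous, then uniform convergence | The inequality (2.1) |
| Quantiles | Lemmas B.1 and B.2 of Chernozhukov et al. (2017) | The chain (B.2) and a directional limit |
| Posterior | Truncation near the boundary of $\mathcal U$ | Bounded convergence |

The rate in the original first step tends to zero only if the networks grow slowly enough with $N$. We need no such restriction. The last two steps are written in KZR for a fixed $x$. Here $x$ moves with $N$, which gives the uniformity in $x$.

Both proofs need $\mathcal X$ to be the support of $F_X$. KZR use this when they pass from almost everywhere equality of continuous potentials to equality everywhere. To see that it is necessary, take $d=q=1$, $\Theta=[-1,1]$ and $X$ uniform on $[-1,1]$, but declare $\mathcal X=[-1,2]$. Let
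$$
\psi(u,x)=u^2/2+(u-u^3/3)f_0(x),
$$
with either $f_0(x)=x/8$ or $f_0(x)=\min(x,1)/8$. For both choices, $Q_x(u)=u+(1-u^2)f_0(x)$ is an increasing homeomorphism of $(-1,1)$. The training data have the same law in the two cases, while $Q_2(0)$ is $1/4$ in one and $1/8$ in the other. No estimator is consistent at $x=2$ for both.

## B Proof of Theorems

Appendix B.1 records a continuity property of the true quantile. Appendices B.2 to B.5 prove the results of Section 4 in order.

### B.1 A Standard Continuity Property

**Lemma 5.** *The map $(u,x)\mapsto Q_x(u)$ on $\mathcal U\times\mathcal X$ is continuous at every point of $D$.*

*Proof.* Let $(u_k,x_k)\to(u,x)\in D$. Passing to the limit in (2.3) shows that every limit point of $Q_{x_k}(u_k)$ is a subgradient of $\psi(\cdot,x)$ at $u$, and so equals $Q_x(u)$. Since $\Theta$ is compact, the sequence converges to $Q_x(u)$. ∎

### B.2 Proof of Lemma 1

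For each fixed $\eta=(\varphi,b,f)\in\mathcal H$, the strong law gives, almost surely,
$$
L_N(\eta)\to L(\eta),\qquad \frac1N\sum_{i=1}^Nf(X_i)\to\mathbb Ef(X).
$$
For the objective (3.1), one first replaces the maximum over $j$ by $\psi_\eta^*(\theta_i,X_i)$. The error tends to zero uniformly in $i$, because $\theta^\top u-\psi_\eta(u,x)$ is uniformly continuous on $\Theta\times\mathcal U\times\mathcal X$ and, for every $\delta>0$, the points $U_1,\dots,U_N$ are eventually $\delta$-dense in $\mathcal U$.

All four quantities in the display are Lipschitz in $\eta\in\mathcal H$, with constants free of $N$. For (3.1), the constant $2+4qM$ works. Since $\mathcal H$ is separable, both limits therefore hold for all $\eta\in\mathcal H$ on one event of probability one. Fix an outcome in that event.

By Condition 2 and the Arzelà–Ascoli theorem, any subsequence has a further subsequence along which $\hat\eta_N$ converges uniformly to some $\eta=(\varphi,b,f)\in\mathcal H$. Then $\hat\psi_N\to g:=\psi_\eta$ uniformly. By Condition 3, choose $\eta_N\in\mathcal F_N$ with $\eta_N\to\eta_0$. Along the subsequence, the Lipschitz bound and Assumption 2 give
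$$
L(\eta)=\lim L_N(\hat\eta_N)\le\lim L_N(\eta_N)=L(\eta_0). \tag{B.1}
$$

*Case (a).* Apply the curvature bound to $\hat\eta_N$ and pass to the limit. By (B.1), $\eta=\eta_0$ almost everywhere for $F_U\otimes F_X$. This measure has full support and both triples are continuous, so $g=\psi$ and $\Delta_g=0$.

*Case (b).* Both $f$ and $f_0$ are uniform limits of centered summaries, and their sample means converge, so $\mathbb Ef(X)=\mathbb Ef_0(X)=0$. Independence then gives $\mathbb E\varphi(U)=\mathbb Eg(U,X)$. Since $(Q_X(U),X)$ has the law of $(\theta,X)$,
$$
L(\eta)=\mathbb E\big[g(U,X)+g^*(Q_X(U),X)\big]=\mathbb E\,\Delta_g(U,X)+\mathbb E\,[U^\top Q_X(U)].
$$
The same identity holds for $\eta_0$, whose gap is zero. Thus (B.1) says that $\mathbb E\,\Delta_g(U,X)\le0$. But $\Delta_g$ is nonnegative, and by Lemma 5 it is continuous at each point of $D$. If it were positive at such a point, it would be positive on a neighborhood, which has positive measure. Hence $\Delta_g=0$ on $D$. ∎

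### B.3 Proof of Lemma 2

By Lemma 5 and compactness of $\Theta$, it suffices to show that every limit point $t$ of $\{t_N\}$ equals $Q_x(u)$. By (2.1), $g_N^*\to g^*$ uniformly, so passing to the limit in the inequalities that define $t_N$ gives $t\in A_g(u,x)$. For every $v\in D_x$,
$$
\begin{aligned}
g(v,x)+t^\top(u-v)&\ \ge\ t^\top u-g^*(t,x)\\
&\ \ge\ Q_x(v)^\top u-g^*(Q_x(v),x)\\
&\ =\ g(v,x)+Q_x(v)^\top(u-v).
\end{aligned} \tag{B.2}
$$
The three steps use the definition of $g^*$, the maximality of $t$, and $\Delta_g(v,x)=0$. Therefore
$$
(t-Q_x(v))^\top(v-u)\le0\qquad\text{for all }v\in D_x.
$$

Put $e=t-Q_x(u)$. Since $u$ is interior and $D_x$ is dense, for large $k$ there is $v_k\in D_x$ within $k^{-2}$ of $u+e/k$. Then $k(v_k-u)\to e$, and $t-Q_x(v_k)\to e$ by Lemma 5. Taking $v=v_k$, multiplying by $k$ and letting $k\to\infty$ gives $\|e\|^2\le0$. ∎

### B.4 Proof of Theorem 3

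We work on the event of Lemma 1.

Suppose that the first assertion fails. Then there are $\epsilon>0$ and, along a subsequence, points $(u_N,x_N)\in K_U\times\mathcal X$ with
$$
\|\hat Q^N_{x_N}(u_N)-Q_{x_N}(u_N)\|\ge\epsilon .
$$
The set $K_U\times\mathcal X$ is compact, and it lies in $D$ by Condition 1. Pass to a further subsequence along which $(u_N,x_N)$ converges and $\hat\psi_N\to g$ as in Lemma 1. This contradicts Lemma 2.

Suppose that the second assertion fails. Then, along a subsequence, the Wasserstein distance is at least some $\epsilon>0$ at points $x_N\in\mathcal X$. We may assume that $x_N\to x$ and that $\hat\psi_N\to g$ as in Lemma 1. Coupling the two posteriors through the same source draw gives
$$
\epsilon^2\le\int_{\mathcal U}\|\hat Q^N_{x_N}(u)-Q_{x_N}(u)\|^2\,\mathrm dF_U(u).
$$
The integrand is at most $4dM^2$. By Lemma 2 with $u_N=u$, it tends to zero for every $u\in D_x$, hence $F_U$-almost everywhere. Bounded convergence gives a contradiction. ∎

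### B.5 Proof of Corollary 4

Pairing $\hat Q^N_x(u)$ with $Q_x(u)$ shows that the Hausdorff distance is at most $\sup_{u\in S^d(\tau)}\|\hat Q^N_x(u)-Q_x(u)\|$. Apply the first assertion of Theorem 3 with $K_U=S^d(\tau)$. ∎
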